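# The Worst-Case Error of Majority Votes over Subsamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the worst-case error of a majority vote of sample-consistent classifiers in realizable PAC learning, for an arbitrary choice of the subsamples on which they are trained. The answer is the value of a system of inequalities, one for each pair of subsamples. It gives a necessary and sufficient condition for such a vote to be an optimal learner. It also gives the exact rates of nested, cross-validation and subagging committees.

## 1. Introduction

A classifier consistent with $n$ labeled examples can have an error rate that exceeds the optimal one by a logarithmic factor. A well-known remedy is to train several consistent classifiers on different subsamples and let them vote. Whether this works depends on the subsamples. Three disjoint subsamples remove the logarithm, whereas three nested ones only reduce it to a double logarithm. A few other designs have been analyzed, each by its own argument. The general question has remained open: given an arbitrary family of subsamples, how large can the error of the vote be?

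We answer this question. The classical bound for one consistent classifier can be written relative to any other voter, which gives one inequality for each pair of voters. We show that these inequalities determine the worst-case error.

For a bounded number of equally weighted voters, the characterization is exact up to constant factors, jointly in the sample size, the VC dimension $d$ and the failure probability $\delta$. For arbitrarily many weighted voters, the upper bound holds for every $\delta$. It is tight for $\delta\ge e^{-d}$, up to an arbitrarily small shift of the voting threshold.

## 2. Notation

Let $\mathbb C$ be a class of classifiers $\mathcal X\to\{-1,+1\}$ of VC dimension at most $d$, where $d\ge2$. Let $f^\star\in\mathbb C$ be the target, and let $X_1,\dots,X_n$ be independent with distribution $P$. For $A\subseteq[n]$, write $X_A=(X_i)_{i\in A}$. As usual, we assume that the events considered are measurable.

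Put $\operatorname{Log}z=\max\{1,\ln z\}$. Its $k$-fold iterate is $\operatorname{Log}^{(k)}$, and $\operatorname{Log}^*n$ is the least $k$ with $\operatorname{Log}^{(k)}n=1$. Throughout, $\ell=\ln(1/\delta)$.

A *scheme* is a finite set $\mathcal V$ of voters, with a probability measure $\mu$ on $\mathcal V$ and an index set $I_v\subseteq[n]$ for each voter. An *instance* consists of $\mathcal X,\mathbb C,f^\star,P$ and a rule for each voter. The rule of $v$ maps the labeled examples indexed by $I_v$ to some $h_v\in\mathbb C$ consistent with them. Define
$$E_v=\{x:h_v(x)\ne f^\star(x)\},\qquad W_\alpha=\{x:\mu\{v:x\in E_v\}\ge\alpha\}.$$
The sets $E_v$ belong to a set system $\mathcal H$ of VC dimension at most $d$, and $E_v$ contains no point of $X_{I_v}$.

**Definition 1.** The *worst-case error* $\mathrm{Err}_\alpha(d,\delta)$ of a scheme is the infimum of all $\varepsilon$ such that $\mathbb P(P(W_\alpha)>\varepsilon)\le\delta$ in every instance.

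The worst-case error of the majority vote, with ties resolved to $+1$, is $\mathrm{Err}_{1/2}$, since any instance can be relabeled to have $f^\star\equiv-1$.

A sequence of schemes, indexed by $n$, is *optimal* if $\mathrm{Err}_{1/2}(d,\delta)=O((d+\ell)/n)$ uniformly in $n$, $d$ and $\delta\le1/2$. It is *optimal with a margin* if the same holds for $\mathrm{Err}_\alpha$ with some fixed $\alpha<1/2$. The symbol $\asymp$ denotes equality up to numerical constant factors, and $\asymp_M$ allows the factors to depend on $M$.

## 3. Background

Every learner has worst-case error $\Omega(\min\{1,(d+\ell)/n\})$ for $\delta$ below a numerical constant (Blumer et al., 1989; Ehrenfeucht et al., 1989). With probability at least $1-\delta$, every consistent classifier has error
$$O\!\left(\frac{d\operatorname{Log}(n/d)+\ell}{n}\right)\tag{1}$$
(Vapnik, 1982; Blumer et al., 1989). Some consistent rules do incur the logarithm (Auer and Ortner, 2007).

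Simon (2015) showed that a vote of $2K-1$ consistent classifiers replaces $\operatorname{Log}$ by $\operatorname{Log}^{(K)}$, at the cost of a factor exponential in $K$. Hanneke (2016) obtained the optimal rate with a recursively defined scheme, and Larsen (2023) obtained it for bagging. Aden-Ali et al. (2024) proved that three disjoint subsamples are optimal in expectation, and Rawal and Zhivotovskiy (2026) proved this for every $\delta$. Larsen, Pabbaraju and Shetty (2026) consider majority voters as a general family, under adversarial insertions of data.

Much less is known about schemes that fail. The closest result is due to Aden-Ali et al. (2024): three nested subsamples can have error of order $d\log\log(n/d)/n$. We know of no earlier criterion for optimality. Nor do we know of tight bounds for longer nested schemes, for cross-validation committees (Parmanto, Munro and Doyle, 1996), or for subagging (Bühlmann and Yu, 2002) at all subsample sizes.

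## 4. Main Result

### 4.1 Sketch of the Approach

Suppose a coalition of voters tries to err on a common region, and voter $v$ devotes mass $\rho_v$ to the attempt. Acting alone, it is limited by (1), which amounts to $\rho_v|I_v|\lesssim d\operatorname{Log}(1/\rho_v)+\ell$. Now suppose it must place its errors inside the region of another voter $w$. That region has mass $\rho_w$ and was chosen without seeing the examples in $I_v\setminus I_w$. This suggests the constraint
$$\rho_v|I_v\setminus I_w|\lesssim d\operatorname{Log}(\rho_w/\rho_v)+\ell .$$

For the lower bound, we turn a solution of these inequalities into a strategy. The voters descend a binary tree, always entering the leftmost cell that appears empty. Each stops at a depth determined by $\rho_v$.

For the upper bound, the difficulty is to define $\rho_v$. The mass $P(E_v)$ will not do, because most errors of $v$ may be irrelevant to the vote. Instead we condition on failure and draw $d$ test points from the region where the vote errs. We define $\rho_v$ by how well the subsample of $v$ locates these points.

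If two subsamples both locate some test points, then so does their intersection. If the pair also violated its inequality, consistency would let $v$ locate these points better than their true conditional density does, which is unlikely. So most pairs satisfy their inequality, and we discard a few voters so that all pairs do.

The one-point estimate in this argument (Lemma 7) is that of Simon (2015), in the form used by Hanneke (2016). Using several test points is a form of the moment method, which to our knowledge is also the route of Rawal and Zhivotovskiy (2026). The levels we assign to test points imitate the principal partition of a submodular function (Fujishige, 1980). The lower bound extends the empty-cell constructions of Auer and Ortner (2007) and Aden-Ali et al. (2024).

### 4.2 Formal Details

Introduce a dummy voter $o$ with $I_o=\emptyset$ and $\rho_o=1$.

**Definition 2.** For $\delta\in(0,1]$, a *$(d,\delta)$-budget* on $F\subseteq\mathcal V$ is a map $\rho:F\to(0,1]$ such that
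$$\rho_v\,|I_v\setminus I_w|\le d\operatorname{Log}(\rho_w/\rho_v)+\ell\qquad\text{for all }v\in F,\ w\in F\cup\{o\}.\tag{2}$$
Its *value* is $\min_{v\in F}\rho_v$. Let $B_\alpha(d,\delta)$ be the largest value of a budget on a set $F$ with $\mu(F)\ge\alpha$.

**Theorem 3.** *For every $\eta\in(0,1)$ there is $c_\eta>0$ such that the following hold for every scheme, $d\ge2$, $\alpha\in(\eta,1]$ and $\delta\in(0,1/2]$.*

*(a) $\mathrm{Err}_\alpha(d,\delta)\le B_{\alpha-\eta}(d,\delta)/c_\eta$.*

*(b) $\mathrm{Err}_{\alpha-\eta}(d,\delta)\ge c_\eta B_\alpha(d,1)$.*

*(c) If the scheme has $M$ equally weighted voters, then $\mathrm{Err}_{1/2}(d,\delta)\asymp_M B_{1/2}(d,\delta)$.*

For $d'\le d$, multiplying a $(d,\delta)$-budget by $d'/(d+\ell)$ gives a $(d',1)$-budget. Hence
$$B_\alpha(d,\delta)\le\frac{d+\ell}{d'}\,B_\alpha(d',1).\tag{3}$$
In particular, $B_\alpha(d,\delta)\asymp B_\alpha(d,1)$ for $\delta\ge e^{-d}$. In this range (a) and (b) match, with constants that do not depend on the number of voters.

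**Corollary 4 (optimal schemes).**

*(i) A sequence of schemes is optimal with a margin if and only if $B_\alpha(2,1)=O(1/n)$ for some $\alpha<1/2$.*

*(ii) A sequence of schemes with a fixed number $M$ of equally weighted voters is optimal if and only if there is $c>0$ with the following property. For all large $n$, every set of at least $M/2$ voters contains $v,w$ with $|I_v\setminus I_w|\ge cn$ and $|I_w\setminus I_v|\ge cn$.*

**Corollary 5 (nested subsamples).** *Let $M$ divide $n$, and give equal weights to $I_v=[vn/M]$ for $v=1,\dots,M$. For $n\ge d$ and $\delta\le1/2$,*
$$\mathrm{Err}_{1/2}(d,\delta)\asymp_M\min\left\{1,\ \frac{d\operatorname{Log}^{(\lceil M/2\rceil)}(n/d)+\ell}{n}\right\}.$$
*If $M$ varies with $n$, the schemes are optimal when $M\ge4\operatorname{Log}^*n+4$, and are not optimal when $M\le\operatorname{Log}^*n$.*

Thus Simon's iterated logarithm is exact for nested subsamples at every fixed $K$, while the factor exponential in $K$ is unnecessary once $K$ is a large enough multiple of $\operatorname{Log}^*n$.

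**Corollary 6 (subsamples of equal size).** *Suppose $K\ge3$ equally weighted voters each omit one of $K$ equal folds, and $n-n/K\ge d$. Then*
$$\mathrm{Err}_{1/2}(d,\tfrac12)\asymp\frac dn\min\{K,\operatorname{Log}(n/d)\}.$$
*For the uniform vote over all $m$-element subsets of $[n]$, where $d\le m<n$,*
$$\mathrm{Err}_{1/2}(d,\tfrac12)\asymp\frac dm\min\left\{\frac n{n-m},\ \operatorname{Log}(m/d)\right\}.$$

### 4.3 Proof of Theorem 3(a)

In the next two lemmas we draw $m\ge1$ independent points from $P$. We call $H\in\mathcal H$ *empty* if it contains none of them. The letters $C_0,C_1$ denote numerical constants.

**Lemma 7** (Simon, 2015; Hanneke, 2016). *Let $P(G)\le a$ and $s\ge0$. With probability at least $1-e^{-s}$, every empty $H$ satisfies*
$$P(H\cap G)\le C_0\,\frac{d\operatorname{Log}(ma/d)+s}{m}.$$

**Proof.** This is trivial if $P(G)\le8(s+1)/m$. Otherwise, by a Chernoff bound, at least $mP(G)/2$ points fall in $G$, except with probability $e^{-s-1}$. Given their number, apply (1) to $P(\cdot\mid G)$ with failure probability $e^{-s-1}$. Then multiply by $P(G)$, using that $\operatorname{Log}(z)/z$ is nonincreasing. ∎

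We need a version for arbitrary sets of tuples.

**Lemma 8.** *Let $b\ge1$, $\gamma>0$ and $\xi,s\ge0$. Let $G\subseteq\mathcal X^b$ satisfy $P^b(G)\le\gamma^be^\xi$, and suppose*
$$m\gamma\ge d(2+\xi/b)+\xi+s+\ln b .$$
*Then with probability at least $1-e^{-s}$, every empty $H$ satisfies $P^b(G\cap H^b)\le(C_1\gamma)^b$.*

**Proof.** Put $\beta=1/(2+\xi/b)$ and $\omega=\xi+s+\ln b$, so that $m\gamma\ge d/\beta+\omega$. Call a probability density $g$ with respect to $P$ *good* if
$$\int_Hg^\beta\,dP\le\Gamma:=(5C_0+1)\gamma^{1-\beta}\qquad\text{for every empty }H.$$

We first show that a fixed $g$ is good with probability at least $1-e^{-\omega}$. The set $G_z=\{g>e^{-z}/\gamma\}$ has mass at most $\gamma e^z$. For each integer $i\ge1$, apply Lemma 7 to $G_i$ with failure probability $e^{-\omega-i}$. We have $d\operatorname{Log}(m\gamma/d)\le m\gamma$, $\omega\le m\gamma$ and $d\le\beta m\gamma$. So with probability at least $1-e^{-\omega}$,
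$$P(H\cap G_i)\le2C_0\gamma(1+\beta i)\qquad\text{for all }i\ge1\text{ and all empty }H.$$
Now
$$\int_Hg^\beta\,dP=\gamma^{-\beta}\int_{-\infty}^\infty\beta e^{-\beta z}P(H\cap G_z)\,dz .$$
The part of the last integral with $z\le0$ is at most $\gamma\beta/(1-\beta)\le\gamma$. Rounding $z$ up shows that the rest is at most $2C_0\gamma(2+\beta)\le5C_0\gamma$. Hence $g$ is good.

We may assume $P^b(G)>0$. Factor the density $\mathbf 1_G/P^b(G)$ into conditional densities $\prod_{i=1}^bg_i(x_i\mid x_{<i})$. Let $G'$ consist of those $x\in G$ for which all $b$ densities $g_i(\cdot\mid x_{<i})$ are good. Then
$$\mathbb E\,P^b(G\setminus G')\le be^{-\omega}P^b(G)\le e^{-s}\gamma^b,$$
so $P^b(G\setminus G')\le\gamma^b$ with probability at least $1-e^{-s}$. For any empty $H$, integrating out $x_b,\dots,x_1$ in turn gives
$$P^b(G'\cap H^b)=P^b(G)^\beta\int_{G'\cap H^b}\prod_ig_i^\beta\,dP^b\le\gamma^{b\beta}e^{\xi\beta}\,\Gamma^b .$$
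Since $\xi\beta\le b$, the lemma holds with $C_1=e(5C_0+1)+1$. ∎

We also use the following form of Markov's inequality.

> **(M)** If a random element has density $f$, and $f'\ge0$ has integral at most $1$ for the same reference measure, then $f'\le e^uf$ at that element with probability at least $1-e^{-u}$.

**Proof of Theorem 3(a).** Set
$$\lambda=\max\{2\ln C_1,\ (4320/\eta^2)^2\},\qquad c=\frac{e^{-\lambda}}{48C_1\lambda^{3/2}}.$$
Fix an instance and $\varepsilon\in(0,1)$ for which the event $\Omega=\{P(W_\alpha)>\varepsilon\}$ has probability greater than $\delta$. It suffices to construct a $(d,\delta)$-budget of value at least $c\varepsilon$ on a set of weight at least $\alpha-\eta$.

*Step 1: test points.* Define a law $Q$ as follows. Draw the sample conditionally on $\Omega$, and then draw $Y_1,\dots,Y_d$ independently from $P(\cdot\mid W_\alpha)$. All densities below are with respect to powers of $P$.

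For $A\subseteq[n]$, let $\varphi_A\le1/\delta$ be the density of $X_A$ under $Q$. For $T\subseteq[d]$, the conditional density of $Y_T$ given $X_A$ is
$$q_{A,T}(x)=\mathbb E_Q\Big[\prod_{j\in T}\frac{\mathbf 1[x_j\in W_\alpha]}{P(W_\alpha)}\ \Big|\ X_A\Big].$$
For each voter put
$$\Delta_v(T)=-\ln\big(\varepsilon^{|T|}q_{I_v,T}(Y_T)\big).$$
This is almost surely finite, and $\Delta_v(\emptyset)=0$. It is nondecreasing in $T$, because each factor in the product is at most $1/\varepsilon$.

*Step 2: levels.* Let $t_k=\lambda(2^k-1)$ and $T_{v,0}=\emptyset$. For $k\ge1$, let $T_{v,k}$ maximize $t_k|T|-\Delta_v(T)$ over $T\supseteq T_{v,k-1}$, with ties broken in a fixed order. By induction the maximum is nonnegative, so
$$\Delta_v(T)\le t_kd\qquad\text{for }T\subseteq T_{v,k}.\tag{4}$$
By maximality, or by $\Delta_v\ge0$ when $k=0$,
$$\Delta_v(T_{v,k}\cup T)-\Delta_v(T_{v,k})\ge t_k|T|\qquad\text{for }T\cap T_{v,k}=\emptyset.\tag{5}$$
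In particular, $T_{v,k}=[d]$ for large $k$. Let $\kappa(v,j)$ be the $k\ge0$ with $j\in T_{v,k+1}\setminus T_{v,k}$. For the dummy voter, let $\kappa(o,j)=k_o$, the least $k\ge0$ with $\lambda2^k\ge\ln(1/\varepsilon)$.

The candidate budget at level $k$ is $r_k=c\varepsilon\exp(2^{k+1})$. We have $r_{k_o}\le1$, since either $k_o=0$ or $2^{k_o+1}\le\ln(1/\varepsilon)$.

For $v\in\mathcal V$ and $w\in\mathcal V\cup\{o\}$, say that $(v,w)$ *clashes at $j$* if $Y_j\in E_v$ and
$$r_k|I_v\setminus I_w|>2^{-k-1}(2^ld+\ell),\tag{6}$$
where $k=\kappa(v,j)$ and $l=\max\{k,\kappa(w,j)\}$.

*Step 3: clashes are rare.* Fix $v,w,k$ and put $a=\lambda2^{k-1}$. Let $T^*$ be the set of $j$ such that $\kappa(v,j)=k$ and $(v,w)$ clashes at $j$. We claim that
$$\mathbb E_Q|T^*|\le2d/\sqrt a.\tag{7}$$

Let $l$ now denote the largest integer $l\ge k$ satisfying (6). It is not random, and every $j\in T^*$ has $\kappa(w,j)\le l$. If no such $l$ exists, or if $w=o$ and $l<k_o$, then $T^*$ is empty. Otherwise put
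$$A=I_v\cap I_w,\qquad u=d\sqrt a,\qquad\gamma=\varepsilon e^{t_k-a}/C_1,\qquad\xi=8\lambda2^ld+2\ell .$$
Note that $\gamma\ge\varepsilon e^{-\lambda}$ and $u\le\lambda2^ld$.

For each $T\subseteq[d]$ of size $b>d/\sqrt a$, define
$$G_T=\{x\in\mathcal X^T:q_{A,T}(x)\ge\gamma^{-b}e^{-\xi}\}\ \text{ if }w\ne o,\qquad G_T=\mathcal X^T\ \text{ if }w=o.$$
In both cases $G_T$ is determined by $X_A$, and $P^b(G_T)\le\gamma^be^\xi$. For $w=o$, this uses $\ln(1/\varepsilon)\le\lambda2^l$. The set $Z_T=G_T\cap E_v^b$ is determined by $X_{I_v}$.

Write $f_D=\varphi_Dq_{D,T}$ for the density of $(X_D,Y_T)$. For fixed disjoint $T$ and $T'$, each of the following fails with $Q$-probability at most $e^{-u}$.

1. $\varphi_{I_v}\ge e^{-u}$.
2. $\varphi_{I_w}\ge e^{-u}$.
3. $f_{I_v}f_{I_w}/f_A\le e^uf_{[n]}$.
4. $P^b(Z_T)\le(C_1\gamma)^b$.
5. If statement 4 holds and $Y_T\in Z_T$, then $q_{I_v,T'}(Y_{T'})(C_1\gamma)^{-b}\le e^uq_{I_v,T'\cup T}(Y_{T'\cup T})$.

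Statements 1 and 2 are (M) with $f'=1$. Statement 3 is also (M): with $0/0=0$, integrating its left side over $X_{I_v\setminus I_w}$ leaves at most the density $f_{I_w}$. Statement 5 is (M) conditionally on $X_{I_v}$, because under statement 4 the function $q_{I_v,T'}\mathbf 1_{Z_T}(C_1\gamma)^{-b}$ has integral at most $1$.

For statement 4, work under the original law of the sample and condition on $X_A$. Apply Lemma 8 to the $m=|I_v\setminus I_w|$ remaining points of $v$, with $s=\ell+u$. Passing to $Q$ multiplies the failure probability by at most $e^\ell$. It remains to check the hypothesis of the lemma. Its right side is at most
$$(\sqrt a+2)\,\xi\le24\lambda\sqrt a\,(2^ld+\ell).$$
On the other hand,
$$\frac\gamma{r_k}=48\lambda^{3/2}\exp(\lambda2^{k-1}-2^{k+1})\ge48\lambda\sqrt a\,2^k,$$
so (6) gives $m\gamma\ge24\lambda\sqrt a\,(2^ld+\ell)$, as required.

All five statements therefore hold for all $T,T'$, except with probability at most $5\cdot3^de^{-d\sqrt a}\le1/\sqrt a$. Suppose they do, and suppose that $T=T^*$ has size $b>d/\sqrt a$.

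We first check that $Y_T\in G_T$. This is trivial if $w=o$. Otherwise $T\subseteq T_{v,k+1}\cap T_{w,l+1}$, so (4) gives $\Delta_v(T)+\Delta_w(T)\le4\lambda2^ld$. Combine statements 1–3 with $\varphi_A,\varphi_{[n]}\le e^\ell$ and $q_{[n],T}\le\varepsilon^{-b}$. This yields
$$q_{A,T}(Y_T)\ge\varepsilon^{-b}\exp\big(-\Delta_v(T)-\Delta_w(T)-3u-2\ell\big)\ge\gamma^{-b}e^{-\xi}.$$

So $Y_T\in G_T$, and hence $Y_T\in Z_T$ by the definition of a clash. Statement 5 with $T'=T_{v,k}$ now gives
$$\Delta_v(T_{v,k}\cup T)-\Delta_v(T_{v,k})\le u+b\ln(C_1\gamma/\varepsilon)=u+b(t_k-a).$$
By (5), $b\le u/a=d/\sqrt a$, a contradiction. Thus $|T^*|\le d/\sqrt a$ with probability at least $1-1/\sqrt a$, which proves (7).

*Step 4: discarding voters.* Extend $\mu$ by $\mu(o)=1$. Let $\chi_j(v,w)$ equal $2^{\kappa(v,j)/4}$ if $(v,w)$ clashes at $j$, and $0$ otherwise. By (7),
$$\frac1d\sum_{j=1}^d\mathbb E_Q\sum_{v,w}\mu(v)\mu(w)\chi_j(v,w)\le\sum_{k\ge0}\frac{4\cdot2^{k/4}}{\sqrt{\lambda2^{k-1}}}\le\frac{36}{\sqrt\lambda}\le\frac{\eta^2}{120}.$$
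Fix an outcome and a $j$ for which the inner sum is at most $\eta^2/120$, and drop $j$ from $\kappa$ and $\chi$. The set $F_0=\{v\in\mathcal V:Y_j\in E_v\}$ has weight at least $\alpha$. Let $L_k$ be its part at level $k$. Remove from $F_0$:

- every $L_k$ with $\mu(L_k)<\eta2^{-k/4}/20$;
- every $v$ with $\sum_w\mu(w)\chi(v,w)\ge\eta/40$;
- every $w$ with $\sum_v\mu(v)\chi(v,w)\ge\eta/40$.

Each rule removes weight at most $\eta/3$, so the remaining set $F$ has $\mu(F)\ge\alpha-\eta$.

Let $v,w\in F$, with $k=\kappa(v)$ and $l=\max\{k,\kappa(w)\}$. The voters $v'\in L_k$ for which $(v,v')$ clashes have weight less than $\eta2^{-k/4}/40$. The same is true of those for which $(v',w)$ clashes. So some $v'\in L_k$ has neither property, and
$$r_k|I_v\setminus I_w|\le r_k|I_v\setminus I_{v'}|+r_k|I_{v'}\setminus I_w|\le2^{l-k}d+\ell\le d\operatorname{Log}(r_{\kappa(w)}/r_k)+\ell .$$
Since $\mu(o)=1$, the pair $(v,o)$ does not clash. Together with $r_{k_o}\le1$, this gives $r_k|I_v|\le d\operatorname{Log}(1/r_k)+\ell$.

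Finally set $\rho_v=\min\{1,r_{\kappa(v)}\}$. Lowering $\rho_v$ preserves (2) for the pairs $(v,w)$. If $\rho_w=1$, the inequality for $(v,w)$ follows from that for $(v,o)$. Hence $\rho$ is a budget on $F$ of value at least $c\varepsilon$. ∎

### 4.4 Proof of Theorem 3(b) and (c)

Let $\rho$ be a $(d,\delta)$-budget of value $\varepsilon$ on $F$. Put $h=1+\ell/d$, and let $c\le1/32$ be a constant to be chosen.

*The instance.* Give $v\in F$ the level $k(v)$ with $4^{k(v)}\varepsilon\le\rho_v<4^{k(v)+1}\varepsilon$. Let $K$ be the least integer with $4^K\varepsilon>1$, and put $k(o)=K$.

The space $\mathcal X$ consists of one extra point and the leaves of $\lfloor d/2\rfloor$ complete binary trees of height $K$. A *$k$-cell* is the set of leaves below a node of height $k$. Give each $k$-cell the mass $p_k=c2^k\varepsilon/d$. The trees have total mass at most $1/2$, and the extra point carries the rest.

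Let $\mathbb C$ consist of the classifiers whose positive set is a union of cells, at most one from each tree. Let $f^\star\equiv-1$. Two cells of a tree are nested or disjoint, so no three leaves of one tree are shattered. Thus $\mathbb C$ has VC dimension at most $d$.

For $v\in F$ of level $k$ and $w\in F\cup\{o\}$ of level $l$, inequality (2) gives
$$p_k|I_v\setminus I_w|\le c\,2^{1-k}\big(\max\{l-k,0\}+h\big).\tag{8}$$
For each level $k$ occupied by $F$, let $A_k$ be the index set of one voter at that level. Put $A_K=\emptyset$. For $v\in F$ and occupied $k\ge k(v)$, let $V_{v,k}=I_v\cap A_k$ if $k>k(v)$, and $V_{v,k}=I_v$ if $k=k(v)$. By (8),
$$p_k|V_{v,k}\,\triangle\,A_k|\le c\,2^{2-k}h.\tag{9}$$

*The rules.* In each tree, voter $v\in F$ starts at the root and visits the occupied levels $k\ge k(v)$ in decreasing order. At level $k$, it moves to the leftmost $k$-cell inside its current cell that contains no point indexed by $V_{v,k}$. If there is no such cell, it abandons the tree. It predicts $+1$ exactly on its final cells in the trees it did not abandon. This is consistent, since the last step uses all of $I_v$. Voters outside $F$ output $f^\star$.

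**Proof of (b).** Take a $(d,1)$-budget of value $\varepsilon=B_\alpha(d,1)$ with $\mu(F)\ge\alpha$, so that $h=1$. Let $c=\eta/192$. Fix a tree, and consider the *reference walk* that uses $A_k$ at every occupied level $k$.

Suppose this walk has reached an $l$-cell $Z$, and the next occupied level is $k=l-i$. Let $D$ be the union of the index sets used so far. The cell $Z$ is determined by $X_D$ and contains none of its points. Condition on $X_D$.

There are at most $|A_k\setminus A_l|$ new points, and $Z$ has $2^i$ subcells of level $k$. Put $x=c2^{2-k}(i+1)$. By (8) and Lemma 9 in the appendix, the walk stops at this level with probability at most
$$(e^x-1)/2^i\le xe^x/2^i\le c\,2^{3-k}.$$

Now consider a voter $v$ with $k(v)\le k$. Let $Z^\circ$ be the leftmost $k$-cell in $Z$ that contains no point indexed by $V_{v,k}\cap A_k$. It exists if the reference walk does not stop. It is determined by the points indexed by $D\cup(V_{v,k}\cap A_k)$, and contains none of them. Every other point falls in it with probability $p_k$. By (9), it contains a point indexed by $V_{v,k}\triangle A_k$ with probability at most $c2^{2-k}$. If it does not, the rule of $v$ and the reference walk both move from $Z$ to $Z^\circ$.

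Sum over $k$. For each $v\in F$, with probability at least $1-24c$, the reference walk finishes and its last cell lies in $E_v$. By Markov's inequality, the tree contributes mass at least $p_0$ to $W_{\alpha-\eta}$ with probability at least $1-24c/\eta=7/8$. So with probability at least $3/4$, at least half of the trees do. In that case $P(W_{\alpha-\eta})\ge(d/6)p_0=c\varepsilon/6$. ∎

**Proof of (c).** Take $\eta=1/(4M)$. Then $B_{1/2-\eta}=B_{1/2}$, so (a) gives the upper bound. If $\ell<2Md$, the lower bound follows from (3) and from (b) with $\alpha=\lceil M/2\rceil/M$.

Suppose $\ell\ge2Md$. Use the construction with a budget of value $\varepsilon=B_{1/2}(d,\delta)$ and with $c=1/(64M^2)$. Let $U_k=\bigcup_v(V_{v,k}\triangle A_k)$, so that $p_k|U_k|\le4cMh$ by (9).

The reference walk now uses $A_k\setminus U_k$. Say that level $k$ *succeeds* if this walk finds a cell in every tree, and none of these cells contains a point indexed by $U_k$. We have $A_k\setminus U_k\subseteq V_{v,k}\subseteq A_k\cup U_k$. So if all levels succeed, every voter in $F$ follows the reference walk, and $P(W_{1/2})\ge c\varepsilon/3$.

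Condition on the points used at the levels above $k$, and suppose those levels succeeded. None of these points lies in a current cell. As before, let $l=k+i$ be the level of the current cells, so at most $|A_k\setminus A_l|$ new points are indexed by $A_k\setminus U_k$.

Reveal these points tree by tree. At each stage, an unrevealed point falls in a given $k$-cell with conditional probability at most $2p_k$. By (8) and Lemma 9, the walk finds a cell in the next tree with conditional probability at least
$$\tfrac12\min\{1,\ 2^ie^{-8c(i+h)}\}\ge e^{-1-8ch}.$$
The new points indexed by $U_k$ are independent of the cells found. They miss all of these cells with probability at least $(1-dp_k)^{|U_k|}\ge e^{-8cMhd}$.

There are at most $M$ occupied levels. So all of them succeed with probability at least
$$\exp\big(-Md-16cM^2(d+\ell)\big)\ge e^{-7\ell/8}>\delta.\qquad∎$$

### 4.5 Proofs of the Corollaries

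We use two observations. First, for any $v,w\in F$, applying (2) to whichever has the larger $\rho$ shows that the value of a budget is at most
$$\frac{d+\ell}{\min\{|I_v\setminus I_w|,\ |I_w\setminus I_v|\}}.\tag{10}$$

Second, suppose $F=\{1,\dots,k\}$ and $1\le z_0\le n/d$, with $|I_i\setminus I_j|\le n/z_0$ whenever $i<j$. Put $z_i=\frac12\operatorname{Log}z_{i-1}$. This sequence is nonincreasing and satisfies $z_i\le\operatorname{Log}(z_{i-1}/z_i)$. Hence $\rho_i=dz_i/n$ is a $(d,1)$-budget. By induction $z_i\ge\frac18\operatorname{Log}^{(i)}z_0$, so its value is at least
$$\frac{d\operatorname{Log}^{(k)}z_0}{8n}.\tag{11}$$

**Proof of Corollary 4.** Part (i) follows from Theorem 3(a), (b) and (3).

In (ii), the condition is sufficient by (10) and Theorem 3(c). If it fails, then along a subsequence there are majorities in which every pair has one difference of size $o(n)$. Order such a majority by subsample size. Then (11) applies with $d=2$, $k\le M$ and $z_0\to\infty$. So $nB_{1/2}(2,1)$ is unbounded, and Theorem 3(c) rules out optimality. ∎

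**Proof of Corollary 5.** Let $k=\lceil M/2\rceil$. The lower bound follows from Theorem 3(c), using (11) with $z_0=n/d$ and the constant budget $\min\{1,\ell/n\}$.

For the upper bound, take a budget on $k$ of the voters, listed in increasing order. Put $z_i=n\rho_i/d$ and $z_0=n/d$. By (2),
$$z_i\le M\operatorname{Log}(z_{i-1}/z_i)+M\ell/d.$$
Either some $z_i$ is below $\max\{1,2M\ell/d\}$, or $z_i\le2M\operatorname{Log}z_{i-1}$ for all $i$. In the second case $z_k=O_M(\operatorname{Log}^{(k)}z_0)$. Both cases give the stated bound.

If $M\le\operatorname{Log}^*n$, apply Theorem 3(b) with $\alpha=0.6$ and $\eta=0.1$, and (11) with $d=2$ and $k=\lceil0.6M\rceil$. Since $\operatorname{Log}^{(k)}(n/2)\to\infty$, the schemes are not optimal.

Now let $M\ge4\operatorname{Log}^*n+4$. By Corollary 4(i), it suffices to show $B_{0.4}(2,1)\le800/n$. Suppose instead that a $(2,1)$-budget on a set $F$ of at least $0.4M$ voters has $z_v:=n\rho_v/2\ge400$ throughout.

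From a voter $v$, step down by $\lceil M/\sqrt{z_v}\rceil$ members of $F$ to a voter $w$. Then $|I_v\setminus I_w|\ge n/\sqrt{z_v}$, so (2) gives $z_w\ge z_ve^{\sqrt{z_v}}$. Thus each step takes $y=\sqrt z/2$ to at least $ye^y$. Starting from the largest member, $\operatorname{Log}^*n$ steps use at most $1+\operatorname{Log}^*n+M/10\le0.4M$ members, so they can all be taken. They end with $z>n$, contradicting $\rho\le1$. ∎

**Proof of Corollary 6.** Suppose all subsamples have size $m\ge d$, and let $D(F)=\max_{v,w\in F}|I_v\setminus I_w|$. Here $|I_v\setminus I_w|=|I_w\setminus I_v|$. So by (10), and by (2) with $w=o$, every $(d,1)$-budget on $F$ has value at most
$$d\min\{1/D(F),\ \operatorname{Log}(m/d)/m\}.$$
Half of this quantity is itself a constant budget. By Theorem 3(a) and (b), it remains to bound $D(\mathcal V)$ from above, and $D(F)$ from below when $\mu(F)\ge0.4$. In both schemes such an $F$ has at least two members.

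For $K$ folds, both quantities equal $n/K$.

For all $m$-subsets, put $\theta=m(n-m)/n$. Then $D(\mathcal V)=\min\{m,n-m\}\le2\theta$. For fixed $v$ and uniform $w$, the variable $|I_v\setminus I_w|$ is hypergeometric, with mean $\theta$ and variance at most $\theta$. If $\theta>10$, Chebyshev's inequality gives $D(F)\ge\theta/2$. Otherwise $D(F)\ge1\ge\theta/10$. ∎

## 5. Remarks

The optimality theorems of Hanneke (2016) and of Rawal and Zhivotovskiy (2026) are special cases of Theorem 3(a). In both schemes, every set of weight $0.4$ contains two voters whose differences are both at least $\lfloor n/4\rfloor$, so (10) applies. Randomized rules, and random schemes chosen independently of the data, are covered by conditioning on their randomness.

Our worst case allows different voters to choose among consistent classifiers in different ways. This strengthens the upper bound, and the general lower bound uses it. Corollaries 5 and 6 do not need it. In Corollary 5, a single rule can recognize the voter from the length of its input sequence. In Corollary 6, all voters occupy one level and use the same rule, which even ignores the order of the examples. We have not characterized general schemes under the restriction to one common rule.

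Two quantitative questions remain. For unboundedly many voters and $\delta$ much smaller than $e^{-d}$, we prove a matching lower bound only through (b), and the upper bound need not be tight. Also, our constant $1/c_\eta$ is $\exp(O(\eta^{-4}))$, and we have made no attempt to optimize it.

## Appendix A. A Technical Lemma

**Lemma 9.** *Let $N$ disjoint cells each have mass $p\le1/2$. Draw $g$ independent points, and let $q=(1-p)^g\ge e^{-2pg}$. The probability that no cell is empty is at most $(1/q-1)/N$. The probability that some cell is empty is at least $\frac12\min\{1,Nq\}$.*

**Proof.** Let $J$ count the empty cells, so that $\mathbb EJ=Nq$. Since $(1-2p)^g\le q^2$, we have $\mathbb EJ^2\le Nq+N(N-1)q^2$. By the Cauchy–Schwarz inequality,
$$\mathbb P(J>0)\ge\frac{Nq}{1+(N-1)q}.$$
Both claims follow. ∎

## References

I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen and N. Zhivotovskiy. Majority-of-three: The simplest optimal learner? *COLT*, 2024.

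P. Auer and R. Ortner. A new PAC bound for intersection-closed concept classes. *Machine Learning*, 66:151–163, 2007.

A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

P. Bühlmann and B. Yu. Analyzing bagging. *Annals of Statistics*, 30(4):927–961, 2002.

A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82:247–261, 1989.

S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research*, 5(2):186–196, 1980.

S. Hanneke. The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, 17(38):1–15, 2016.

K. G. Larsen. Bagging is an optimal PAC learner. *COLT*, 2023.

K. G. Larsen, C. Pabbaraju and A. Shetty. Learning with monotone adversarial corruptions. arXiv:2601.02193, 2026.

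B. Parmanto, P. W. Munro and H. R. Doyle. Improving committee diagnosis with resampling techniques. *Advances in Neural Information Processing Systems 8*, 1996.

D. Rawal and N. Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.

H. U. Simon. An almost optimal PAC algorithm. *COLT*, 2015.

V. Vapnik. *Estimation of Dependences Based on Empirical Data*. Springer, 1982.
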